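# Series-Parallel Realization of a Biquadratic Impedance with Double Poles and Zeros Using One Inerter: A Transcendental Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the impedance $k(s+z)^2/(s+p)^2$ is realizable as a series-parallel network with one capacitor (inerter) and any finite number of resistors (dampers) and inductors (springs). The necessary and sufficient condition is $1/3\le z/p<\eta_*$, where $\eta_*=1/\sin^2\theta_*\approx3.6244$ and $\theta_*+\sin\theta_*\cos\theta_*=1$. The number $\eta_*$ is transcendental. As $z/p$ increases to $\eta_*$, the least number of elements in such a network is asymptotic to $2c_*(\eta_*-z/p)^{-1/2}$, with an explicit constant $c_*\approx0.4781$. The realizability condition is extended to all biquadratic impedances with negative real poles and zeros. It follows that series-parallel realizability with one inerter cannot be expressed by finitely many polynomial conditions, even in degree two.

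*Keywords:* Passive network synthesis, inerters, biquadratic impedances, series-parallel networks, lower bounds.

## I. Introduction

Wang, Chen, Li, and Chen [1], [2] studied the biquadratic impedance with double poles and zeros,
$$Z(s)=k\frac{(s+z)^2}{(s+p)^2},\qquad k,z,p>0,\quad p\ne z, \tag{I.1}$$
which is positive real exactly when $3-2\sqrt2\le p/z\le3+2\sqrt2$. They found its realizability conditions for series-parallel networks with at most six elements, and for those formed from a three-element and a four-element subnetwork. For example, five elements suffice exactly when $1/3\le p/z\le3$ or $p/z=(2+\sqrt2)^{\pm1}$ [2, Section IV]. Their seven-element conditions involve polynomials of degree up to ten.

Under the force-current analogy, resistors, inductors, and capacitors correspond to dampers, springs, and inerters [3]. The inerter is usually the most elaborate of these devices. One inerter is enough for $1/3\le z/p\le3$ and for $z/p=2+\sqrt2$, whereas the seven-element configurations obtained in [2] contain at least two. This paper asks how far the range can be extended with one inerter if springs and dampers are not counted.

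In the closest earlier results, an unlimited supply of some element gains nothing over a small fixed supply. Three resistors suffice when there are two reactive elements, by Reichert's theorem [4]. Four resistors suffice for series-parallel networks with three reactive elements [5]. Four springs suffice when there is one damper and one inerter [6]. The realizable sets are then semialgebraic, as are those for five and six elements in [7], [8]. The lower bounds of [9], [10] allow any number of resistors and apply to minimum functions. They show that six reactive elements can be necessary for a biquadratic in a series-parallel network, and five in a general network.

The present problem behaves differently. The range realizable by series-parallel networks with one inerter ends at a transcendental number, and no fixed number of springs or dampers covers it. Both the endpoint and the asymptotic number of elements are determined.

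Enumeration is not available here, because there are infinitely many configurations. The networks are instead constructed by the classical device of partial pole removal [11]. Necessity is proved with a function that cannot increase as a network is taken apart, in the manner of a verification argument in optimal control.

Section II gives preliminaries and Section III states the results. Sections IV–VI contain the lemmas, and Sections VII and VIII complete the proofs.

## II. Preliminaries of Series-Parallel Network Synthesis

A *series-parallel network* is a single resistor, inductor, or capacitor of positive finite value, or a series or parallel connection of two series-parallel networks. Its impedance is positive real.

Impedance scaling and frequency scaling change only the element values. Duality, $Z(s)\mapsto1/Z(s)$, interchanges the numbers of inductors and capacitors. Frequency-inverse duality,
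$$Z(s)\mapsto Z^\#(s):=1/Z(1/s),$$
interchanges series and parallel connections and preserves the number of elements of each kind [2, Section III].

Let $\mathcal Z_L$ be the set of impedances of series-parallel networks with at most one inductor. It is invariant under $\#$. By duality, $Z$ has a series-parallel realization with at most one capacitor if and only if $1/Z\in\mathcal Z_L$. All proofs are therefore written for one inductor.

Consider a series-parallel network with exactly one inductor and at least two elements. It is a series or parallel connection of an RC network, called an *arm*, and a smaller network containing the inductor, called the *remainder*. Passing to $Z^\#$ turns a parallel arm into a series arm.

Two known results are used.

1. The impedances of RC networks are the nonzero functions $c_0+\sum_ic_i/(s+\sigma_i)$ with $c_i,\sigma_i\ge0$ [11].
2. A positive-real function $Z$ is *regular* if the least value of $\Re Z(\mathrm j\omega)$ or of $\Re(1/Z(\mathrm j\omega))$ occurs at $\omega=0$ or $\omega=\infty$. A biquadratic impedance has a series-parallel realization with at most two reactive elements if and only if it is regular [7]; see also [5, Lemma 10 and Remark 11].

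## III. Realizability as Series-Parallel Networks with One Inductor or One Capacitor

The function $\theta+\sin\theta\cos\theta$ is strictly increasing. Define
$$\theta_*+\sin\theta_*\cos\theta_*=1,\qquad \eta_*=\frac1{\sin^2\theta_*},\qquad c_*=\sqrt{\frac{\theta_*^3}{6\sin^3\theta_*\cos\theta_*}}.$$
Numerically, $\theta_*\approx0.5530$, $\eta_*\approx3.6244$, and $c_*\approx0.4781$.

**Theorem III.1.** *Let $Z(s)$ be as in (I.1), and let $\eta=p/z$ (resp. $\eta=z/p$). Then $Z(s)$ is realizable as a series-parallel network with at most one inductor (resp. capacitor) if and only if $1/3\le\eta<\eta_*$. The number $\eta_*$ is transcendental.*

**Theorem III.2.** *Among the realizations in Theorem III.1, the least number of resistors and the least number of capacitors (resp. inductors) are each*
$$(c_*+o(1))(\eta_*-\eta)^{-1/2}\qquad\text{as }\eta\uparrow\eta_*.$$
*The least total number of elements is $(2c_*+o(1))(\eta_*-\eta)^{-1/2}$.*

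Removing an arm splits a double root, so the proofs lead to the larger class
$$Z(s)=k\frac{(s+z_1)(s+z_2)}{(s+p_1)(s+p_2)},\qquad k>0,\quad 0<z_1\le z_2,\quad 0<p_1\le p_2, \tag{III.1}$$
where no zero coincides with a pole. Let
$$\Omega=\{(w,\alpha,\beta):\ w>0,\ \ \alpha,\beta\ge1,\ \ \alpha w<1,\ \ \beta w<1\}.$$
At a point of $\Omega$, put $\rho=\max\{\alpha,\beta\}$ and $\mu=\min\{\alpha,\beta\}$. Let $v=\sin^2\theta$, with $0<\theta<\pi/2$, be the unique root in $(0,1/\rho)$ of
$$(1-v)(1-\rho v)=(1-w)(1-\mu w), \tag{III.2}$$
and define
$$V(w,\alpha,\beta)=\theta+\rho\sin\theta\cos\theta. \tag{III.3}$$

**Theorem III.3.** *Let $Z(s)$ be as in (III.1).*

1. *If $z_2<p_1$, then $Z\in\mathcal Z_L$ if and only if $V(z_1/p_2,\ z_2/z_1,\ p_2/p_1)>1$.*
2. *If $p_2<z_1$, then $Z\in\mathcal Z_L$ if and only if $Z$ is regular.*
3. *If $z_1<p_1<z_2<p_2$, then $Z\notin\mathcal Z_L$.*
4. *For the other three orderings of poles and zeros, $Z\in\mathcal Z_L$.*

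**Corollary III.1.** *The coefficient vectors of the biquadratic impedances realizable as series-parallel networks with at most one inductor (resp. capacitor) do not form a semialgebraic set.*

The next two remarks show that both restrictions on the network matter.

*Remark III.1.* With two inductors and two capacitors, seven elements suffice for $2-\sqrt3<p/z<2+\sqrt3$, an interval containing $\eta_*$ and $1/\eta_*$. This follows from the decomposition
$$Z(s)=k\frac{s(s+p/2)}{(s+p)^2}+k\frac{(2z-p/2)s+z^2}{(s+p)^2}$$
in the proof of [2, Lemma VIII.3]. Saving one inerter can therefore cost arbitrarily many springs and dampers.

*Remark III.2.* A bridged-T network with one inductor can pass the threshold. Let $t>0$ solve $t(t+1)(t+2)=2$, and put $c=(2t-1)/t^2\approx0.157$. Then $t^2-(1+2t)c+2c^2=0$. On terminals $1,0$ and internal nodes $2,3$, place:

- an inductance $1$ between $2$ and $0$;
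- a resistance $t^2$ between $1$ and $2$;
- a capacitance $1/c$ between $1$ and $3$, and another between $3$ and $2$;
- a resistance $1/t^2$ in series with a capacitance $t^2/(1-c)$ between $3$ and $0$.

With node $0$ grounded, the potentials $(s+t)^2$, $s(s+1)$, and $(s+c)(s+1-c)$ at nodes $1,2,3$ satisfy Kirchhoff's current law with port current $(1+ts)^2$. This realizes (I.1) with $p/z=1/t^2\approx3.679>\eta_*$.

## IV. Some Basic Lemmas

Call a pole *capacitive* if it is real and simple and has positive residue. The first lemma is an instance of the known relation between the Cauchy index and the number of inductors [12]. A direct proof is included.

**Lemma IV.1.** *If $Z\in\mathcal Z_L$ is proper and has a real simple pole with negative residue, then all its other poles are capacitive.*

*Proof.* Drive the network by a unit current. Let $h$ be the inductor current and let $u_r$ be the capacitor voltages. Tellegen's theorem gives
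$$\frac{Z(s)-Z(t)}{s-t}=Lh(s)h(t)-\sum_rC_ru_r(s)u_r(t), \tag{IV.1}$$
with $h=0$ if there is no inductor.

Let $\sigma$ be the given pole, and suppose that another pole $\xi$ is not capacitive. There is a real polynomial $f$ such that
$$S:=\sum_{\zeta\in\{\xi,\bar\xi\}}\operatorname{Res}_\zeta(f^2Z)<0.$$
If $\xi$ is real and simple, take $f=1$. If it is real of order $m\ge2$, take $f=1+c(s-\xi)^{m-1}$, for which $S$ is a nonconstant affine function of $c$. If it is nonreal of order $m$, choose a complex polynomial $g$ with $\operatorname{Res}_\xi(g^2Z)=-1$, and take a real $f$ with $f\equiv g \pmod{(s-\xi)^m}$.

Choose real $(a,b)\ne(0,0)$ so that the functional
$$\Lambda u=a\operatorname{Res}_\sigma u+b\sum_{\zeta\in\{\xi,\bar\xi\}}\operatorname{Res}_\zeta(fu)$$
annihilates $h$. Apply $\Lambda$ to (IV.1) in both variables. The right side becomes $-\sum_rC_r(\Lambda u_r)^2\le0$.

On the left, a partial fraction $(s-\zeta)^{-m}$ of $Z$ contributes $-\sum_{i=1}^m(s-\zeta)^{-i}(t-\zeta)^{i-m-1}$. The left side therefore becomes $-a^2\operatorname{Res}_\sigma Z-b^2S>0$, a contradiction. ∎

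**Lemma IV.2.** *Let $Z$ be proper and have a pole that is not capacitive. If $Z=Z_a+Z'$, where $Z_a$ is an RC impedance and $Z'\in\mathcal Z_L$, then every pole of $Z_a$ is a pole of $Z$.*

*Proof.* A noncapacitive pole of $Z$ is also a noncapacitive pole of $Z'=Z-Z_a$. A pole of $Z_a$ that is not a pole of $Z$ would be another pole of $Z'$, real and simple with negative residue. This contradicts Lemma IV.1. ∎

## V. A Lemma on Lag Impedances for the Proof of Theorem III.3

For a proper function $Z$, let $q(Z)$ be the coefficient of $s^{-2}$ in its expansion at infinity. Thus
$$q\left(k\frac{s^2+a_1s+a_0}{s^2+b_1s+b_0}\right)=k\big(a_0-b_0-b_1(a_1-b_1)\big). \tag{V.1}$$
Every RC impedance has $q\le0$.

**Lemma V.1.** *For a positive-real biquadratic $Z$ with $0<Z(\infty)<Z(0)<\infty$, the following are equivalent: 1. $Z\in\mathcal Z_L$; 2. $q(Z)\le0$ or $q(Z^\#)\le0$; 3. $Z$ is regular.*

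*Proof.* Let $D=s^2+bs+d$ be the denominator of $Z$, where $b\ge0$ and $d>0$. Then
$$\Re Z(\mathrm j\omega)-Z(\infty)=\frac{-q(Z)\omega^2+d^2(Z(0)-Z(\infty))}{|D(\mathrm j\omega)|^2}.$$
This identity and its counterpart for $Z^\#$ show that Condition 2 implies Condition 3.

A regular $Z$ has a series-parallel realization with at most two reactive elements. They cannot both be inductors, since an RL impedance has $Z(0)\le Z(\infty)$. Hence Condition 3 implies Condition 1.

It remains to show that Condition 1 implies Condition 2. Let $\mathcal S$ consist of the positive-real functions of degree at most two with
$$0<Z(\infty)<Z(0)<\infty,\qquad q(Z)>0,\qquad q(Z^\#)>0.$$
This set is invariant under $\#$. Its members are not RC impedances, so they have degree two and a noncapacitive pole.

Suppose that $\mathcal S$ meets $\mathcal Z_L$. Among all series-parallel realizations of members of $\mathcal S$ with one inductor, choose one with the fewest elements. One may assume that $Z=Z_a+Z'$ with a series arm $Z_a$.

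For $0\le\lambda\le1$, the function $Z_\lambda=Z-\lambda Z_a=(1-\lambda)Z+\lambda Z'$ is positive real. By Lemma IV.2, it can be written with denominator $D$. Moreover, $q(Z_\lambda)\ge q(Z)>0$. Since
$$\Re Z_\lambda(\mathrm j\omega)=Z_\lambda(\infty)-q(Z_\lambda)\omega^{-2}+O(\omega^{-4}),$$
it follows that $Z_\lambda(\infty)>0$.

For $F=f_0+f_1s+f_2s^2+\cdots$, let $H(F)=\begin{pmatrix}f_0&f_1\\f_1&f_2\end{pmatrix}$. If $f_0>0$, then $q(F^\#)=(f_1^2-f_0f_2)/f_0^3$, which is positive exactly when $H(F)$ is not positive semidefinite. The matrix $H(Z_a)$ is positive semidefinite and $H(Z)$ is not, so $H(Z_\lambda)$ is not. Consequently, $q(Z_\lambda^\#)>0$ whenever $Z_\lambda(0)>0$.

Suppose that $Z_\lambda(0)=Z_\lambda(\infty)=r$ for some $\lambda$. Then $Z_\lambda=r(s^2+b's+d)/D$ with $r>0$ and $b'\ge0$, and (V.1) gives
$$q(Z_\lambda)=rb(b-b'),\qquad q(Z_\lambda^\#)=\frac{b'(b'-b)}{rd^2}.$$
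These cannot both be positive. By continuity, $Z_\lambda(0)>Z_\lambda(\infty)>0$ for every $\lambda$. Thus $Z'\in\mathcal S$, contradicting minimality. ∎

## VI. Lemmas on Lead Impedances for the Proof of Theorem III.3

Call (III.1) a *lead function* if $z_2<p_1$. After renaming the gain, it has the form
$$Z(s)=k\frac{(s+x)(s+X)}{(1+ys)(1+Ys)},\qquad 0<x\le X,\quad0<y\le Y,\quad XY<1. \tag{VI.1}$$
Its *state* is $(w,\alpha,\beta)=(xy,\ X/x,\ Y/y)\in\Omega$, the triple appearing in Theorem III.3. The map $\#$ interchanges $(x,X)$ and $(y,Y)$. It therefore interchanges $\alpha$ and $\beta$ and preserves $V$.

The *series curve* from a point of $\Omega$ is obtained by decreasing $w$ towards zero while keeping $\beta$ and
$$\kappa=(1-w)(1-\alpha w)$$
constant. Along it, $\alpha w$ increases to $1-\kappa$, so the curve stays in $\Omega$. It satisfies
$$w(1-w)\,d\alpha=-(1+\alpha-2\alpha w)\,dw. \tag{VI.2}$$
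The *parallel curve* is defined by interchanging $\alpha$ and $\beta$.

**Lemma VI.1.** *Let $Z$ be as in (VI.1), and let $Z=Z_a+Z'$, where $Z_a$ is an RC impedance and $Z'\in\mathcal Z_L$.*

1. *If $Z'$ is not a lead function, then $(1+\beta)(1-\kappa)\ge1$.*
2. *If $Z'$ is a lead function, then its state is $(w',\alpha',\beta)$ with $w'<w$ and $\alpha'\le\bar\alpha$, where $(w',\bar\alpha,\beta)$ lies on the series curve from the state of $Z$. If in addition $Z_a$ is constant, then*
$$\bar\alpha-\alpha'\ge\kappa(\alpha-1)(w-w'). \tag{VI.3}$$

*Proof.* Write $N=k(s+x)(s+X)$ and $D=(1+ys)(1+Ys)$. The pole $-1/y$ is double or has negative residue. By Lemma IV.2, $Z_a=u/D$, where
$$u=c_0D+c_1(1+ys)+c_2(1+Ys)$$
and the $c_i\ge0$ are not all zero.

The polynomial $N'=N-u$ is negative at $-x$ and at $-X$. It is nonnegative at $0$ because $Z'$ is positive real. Also, $N'(-1/y)\ge N(-1/y)>0$. Hence $N'=k'(s+x')(s+X')$ with
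$$0\le x'<x\le X<X'<1/y,\qquad 0<k'=k-c_0yY\le k.$$
The inequality at $-1/y$ becomes
$$(1-yx')(1-yX')\ge\kappa k/k'\ge\kappa. \tag{VI.4}$$

If $Z'$ is not a lead function, then $X'Y\ge1$ or $x'=0$. In the second case,
$$\Re Z'(\mathrm j\omega)=k'\big(X'(y+Y)-1\big)\omega^2+O(\omega^4).$$
Thus $X'(y+Y)\ge1$ in both cases. By (VI.4), $1-\kappa\ge yX'$, which proves Statement 1.

If $Z'$ is a lead function, then (VI.4) gives
$$(\bar\alpha-\alpha')w'(1-w')\ge\kappa(k/k'-1)\ge\kappa c_0yY/k\ge0.$$
When $Z_a=c_0$, the equation $N'(-x')=0$ gives $k(x-x')(X-x')=c_0D(-x')\le c_0$. Hence $c_0yY/k\ge(w-w')(\alpha-1)w$. Since $w\ge w'(1-w')$, (VI.3) follows. ∎

**Lemma VI.2.** *The function $V$ is continuously differentiable on $\Omega$, and $\partial V/\partial\alpha$ and $\partial V/\partial\beta$ are positive. Along a series curve,*
$$\frac{dV}{dw}=\begin{cases}0,&\alpha\le\beta,\\[4pt] \dfrac{(w-v)^2}{w(1-w)\sin2\theta},&\alpha\ge\beta.\end{cases} \tag{VI.5}$$
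*Furthermore, $V>\sqrt{(1+\beta)(1-\kappa)}$ throughout $\Omega$.*

*Proof.* By (III.2), $v\le w$, with equality exactly when $\alpha=\beta$. Since $1+\rho-2\rho v>0$, the root $v$ is smooth in $(w,\mu,\rho)$. Differentiating (III.2) and (III.3) gives
$$(1+\rho-2\rho v)\,dv+v(1-v)\,d\rho=(1+\mu-2\mu w)\,dw+w(1-w)\,d\mu,$$
$$\sin2\theta\,dV=(1+\rho-2\rho v)\,dv+2v(1-v)\,d\rho.$$
Therefore,
$$\sin2\theta\,dV=(1+\mu-2\mu w)\,dw+w(1-w)\,d\mu+v(1-v)\,d\rho.$$
The coefficients of $d\mu$ and $d\rho$ are positive, and they agree when $\alpha=\beta$. This proves the first assertion. Together with (VI.2), the formula also gives (VI.5) for $\alpha\le\beta$.

For $\alpha\ge\beta$, let $K$ be the common value in (III.2). Then
$$\beta w(1-w)=1-w-K,\qquad\alpha v(1-v)=1-v-K. \tag{VI.6}$$
By (VI.2) and (VI.6),
$$\begin{aligned}w(1-w)\sin2\theta\,\frac{dV}{dw}&=w(1-w)(1+\beta-2\beta w)-v(1-v)(1+\alpha-2\alpha w)\\&=w(1-w)-v(1-v)-(1-2w)(w-v)\\&=(w-v)^2.\end{aligned}$$

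Finally, let $w\to0$ along a series curve. Then $\alpha w\to1-\kappa>0$, so eventually $\alpha>\beta$ and $V$ decreases strictly. By (VI.6),
$$\alpha v(1-v)=w-v+\beta w(1-w).$$
This shows that $\alpha v\to0$. Multiplying by $\alpha$ then shows that $\alpha^2v(1-v)\to(1+\beta)(1-\kappa)$. Since $\theta\to0$, the limit of $V$ is $\sqrt{(1+\beta)(1-\kappa)}$, and the last assertion follows. ∎

The next lemma shows that a series curve can be followed with one resistor and one capacitor.

**Lemma VI.3.** *Let $Z$ be as in (VI.1) with $k=1$. Given $0\le x'<x$, define $X'$ by $(1-yx')(1-yX')=\kappa$. Then $X'>X$, and*
$$Z=\frac c{1+Ys}+Z',\qquad Z'=\frac{(s+x')(s+X')}{(1+ys)(1+Ys)},\qquad c=\frac{(x-x')(X-x')}{1-yx'}>0.$$
*If $X'Y\ge1$, or if $x'=0$ and $X'(y+Y)\ge1$, then $Z$ has a series-parallel realization with one inductor, at most two capacitors, and at most three resistors.*

*Proof.* The difference of the numerators of $Z$ and $Z'$ has degree at most one and vanishes at $-1/y$. It therefore equals $c(1+ys)$, and evaluation at $-x'$ gives $c$. As $x'$ decreases from $x$, the number $X'$ increases continuously from $X$.

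If $X'Y\ge1$, increase $x'$ until $X'Y=1$. Then
$$Z'=\frac{x'}Y+\frac{(1-x'y)s}{Y(1+ys)},$$
which requires one inductor and at most two resistors. In the remaining case, $x'=0$ and $X'Y<1$, and
$$\frac1{Z'}=\frac1{X's}+\frac{X'(y+Y)-1}{X'^2}+\frac{(1-yX')(1-YX')}{X'^2}\,\frac s{s+X'},$$
which requires one inductor, one capacitor, and at most two resistors. ∎

**Lemma VI.4.** *Let $Z$ be a lead function with $\alpha\le\beta$, and let $\theta$ be given by (III.2). For every integer $n\ge1$, there exists $\psi\in(0,\theta)$ such that, with $\delta=\psi/n$,*
$$\cos^2\psi\left(1-\frac{\beta\sin^2\psi}{\cos^2\delta}\right)=\kappa. \tag{VI.7}$$
*If*
$$\nu:=n\sin\delta+\frac{\beta\sin\psi\cos\psi}{\cos\delta}\ge1, \tag{VI.8}$$
*then $Z$ has a series-parallel realization with one inductor, at most $n+1$ capacitors, and at most $n+2$ resistors.*

*Proof.* Here $\kappa=\cos^2\theta(1-\beta\sin^2\theta)$. The left side of (VI.7) equals $1$ at $\psi=0$ and is less than $\kappa$ at $\psi=\theta$, so $\psi$ exists.

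For $0\le i\le n$, put
$$x_i=\frac{\sin i\delta}{\sqrt{\cos\delta}},\qquad X_i=\frac{(\nu-i\sin\delta)\sqrt{\cos\delta}}{\cos i\delta}.$$
The addition formulas give
$$1-x_ix_{i\pm1}=\frac{\cos i\delta\,\cos(i\pm1)\delta}{\cos\delta},\qquad 1-x_iX_{i\pm1}=\frac{\cos i\delta\cos\delta-(\nu-i\sin\delta)\sin i\delta}{\cos(i\pm1)\delta}.$$
It follows that
$$(1-x_ix_{i+1})(1-x_iX_{i+1})=(1-x_ix_{i-1})(1-x_iX_{i-1}),\qquad 1\le i<n. \tag{VI.9}$$
By (VI.7) and the definition of $\nu$,
$$(1-x_nx_{n-1})(1-x_nX_{n-1})=\kappa,\qquad X_n=\beta x_n.$$

Scale $Z$ so that $k=1$, $y=x_n$, and $Y=X_n$. Then $x_{n-1}<x$, because $x_nx_{n-1}<\sin^2\psi<v\le w$. Define
$$Z_i(s)=\frac{(s+x_{i-1})(s+X_{i-1})}{(1+x_is)(1+X_is)},\qquad1\le i\le n.$$
Lemma VI.3 reduces $Z$ to $Z_n$. By (VI.9), it also reduces $Z_{i+1}^\#$ to $Z_i$ whenever $Z_{i+1}$ is a lead function. Each reduction uses one resistor and one capacitor.

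If $X'Y\ge1$ occurs at some step, Lemma VI.3 completes the realization there. Otherwise, the $n$th step has $x'=0$ and
$$X'(y+Y)=X_0(x_1+X_1)=\nu^2\ge1,$$
and the lemma again completes the realization. At most $n-1$ reductions precede the final step, which gives the stated counts. ∎

*Remark VI.1.* For $\alpha=\beta=\nu=1$ and $n=1$, one finds $\delta=\pi/6$ and $p/z=2+\sqrt2$. This is the isolated five-element ratio of [2, Theorem IV.3]. The choices $n=2$ and $n=3$ give $p/z\approx3.568$ and $p/z\approx3.599$.

## VII. Proofs of Theorems III.1 and III.3 and Corollary III.1

*Proof of Theorem III.3.* Consider Statement 1 first.

*Necessity.* Use induction on the number of elements. A lead function is neither an RC impedance nor the impedance of a single inductor, so its realization has an arm. Since $\#$ preserves $V$, the arm may be taken in series.

If the remainder is not a lead function, Lemmas VI.1 and VI.2 give $V>\sqrt{(1+\beta)(1-\kappa)}\ge1$. Otherwise, these lemmas and the induction hypothesis give
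$$1<V(w',\alpha',\beta)\le V(w',\bar\alpha,\beta)\le V(w,\alpha,\beta).$$

*Sufficiency.* After applying $\#$ if necessary, $\alpha\le\beta$. As $n\to\infty$ in Lemma VI.4, one has $\delta\to0$, $\psi\to\theta$, and $\nu\to V$. If $V>1$, then (VI.8) holds for large $n$.

Statement 2 follows from Lemma V.1. In Statement 3, both residues are negative, which Lemma IV.1 forbids.

For Statement 4, the ordering $p_1<z_1<p_2<z_2$ gives an RC impedance. If $p_1<z_1\le z_2<p_2$, then
$$Z=R+\frac a{s+p_1}+\frac{bs}{s+p_2}$$
with $a,b>0$, and evaluation at $s=-z_1$ shows that $R>0$. Hence $Z\in\mathcal Z_L$. The ordering $z_1<p_1\le p_2<z_2$ is reduced to this one by $\#$. ∎

*Proof of Theorem III.1.* If $p<z$, then (V.1) gives $q(Z)=k(z-p)(z-3p)$. The function $Z^\#$ has the form (I.1) with the same ratio $p/z$. By Lemma V.1, $Z\in\mathcal Z_L$ exactly when $p/z\ge1/3$.

If $p>z$, then $\alpha=\beta=1$, $\sin^2\theta=z/p$, and $V=\theta+\sin\theta\cos\theta$. By Theorem III.3, $Z\in\mathcal Z_L$ exactly when $\theta>\theta_*$, that is, when $p/z<\eta_*$.

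If $\eta_*$ were algebraic, then $\sin\theta_*$ and $\cos\theta_*$ would be algebraic. So would $e^{\mathrm j\theta_*}$ and the nonzero number $\theta_*=1-\sin\theta_*\cos\theta_*$. This contradicts the Hermite–Lindemann theorem, which states that $e^a$ is transcendental for every nonzero algebraic $a$ [13]. ∎

*Proof of Corollary III.1.* Consider
$$Z=\frac{(s+x)(s+X)}{(1+xs)(1+Xs)},\qquad 0<x\le X<1,$$
for which $V=\arcsin x+X\sqrt{1-x^2}$. For $0<x<\sin\theta_*$, the infimum of the values of $X$ with $Z\in\mathcal Z_L$ is $(1-\arcsin x)/\sqrt{1-x^2}$.

If the realizable set were semialgebraic, then $\arcsin x$ would be semialgebraic on this interval. Some nonzero polynomial $P$ would satisfy $P(\theta,\sin\theta)=0$ on an interval, and hence for all real $\theta$. This is impossible, since the sine takes each value in $[-1,1]$ infinitely often. ∎

## VIII. Proof of Theorem III.2

Let $3<\eta=p/z<\eta_*$ and $\theta_0=\arcsin\eta^{-1/2}$. Write the value of $V$ at the state of $Z$ as $1+\varepsilon$. Differentiating $\theta_0+\sin\theta_0\cos\theta_0$ and $1/\sin^2\theta_0$ gives
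$$\varepsilon=(1+o(1))\sin^3\theta_*\cos\theta_*\,(\eta_*-\eta).$$
It therefore suffices to show that $(1+o(1))\sqrt{\theta_*^3/(6\varepsilon)}$ resistors and as many capacitors are sufficient together, and that each of these numbers is necessary.

### A. The upper bound

For $\alpha=\beta=1$, equation (VI.7) reads
$$\cos^4\psi-\sin^2\psi\cos^2\psi\tan^2\delta=\cos^4\theta_0.$$
Hence $\psi=\theta_0-\tfrac14\delta^2\tan\theta_0+O(\delta^4)$. Substitution into the definition of $\nu$ gives
$$\nu=1+\varepsilon-\frac{\theta_0^3}{6n^2}+O(n^{-4}),$$
uniformly for $\theta_0$ near $\theta_*$. Lemma VI.4 thus applies with $n=(1+o(1))\sqrt{\theta_*^3/(6\varepsilon)}$.

### B. The lower bound

*Step 1: A path associated with the network.* Take any series-parallel realization with one inductor, and remove its arms one at a time. Represent a series arm with a lead remainder by two pieces:

- a *run* along the series curve, from $(w,\alpha,\beta)$ to $(w',\bar\alpha,\beta)$;
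- a *drop* along the straight segment from there to $(w',\alpha',\beta)$.

For a parallel arm, interchange $\alpha$ and $\beta$. For the first arm whose remainder is not a lead function, let the run continue all the way towards $w=0$, and stop.

This gives a continuous path in $\Omega$. By Lemmas VI.1 and VI.2, $V$ is nonincreasing along the path and satisfies $1<V\le1+\varepsilon$.

*Step 2: Distance from the surface $\alpha=\beta$.* Write $w=\sin^2\phi$ with $0<\phi<\pi/2$. Let $e=\pm(\phi-\theta)$, with the sign of $\alpha-\beta$. Since $w-v=\sin(\phi-\theta)\sin(\phi+\theta)$, equation (III.2) gives
$$\sin e=\frac{(\alpha-\beta)\,w(1-w)}{\big(1+\rho-\rho(w+v)\big)\sin(\phi+\theta)}. \tag{VIII.1}$$
The factor multiplying $\alpha-\beta$ is continuous, and it is smooth on each of the closed halves $\alpha\ge\beta$ and $\alpha\le\beta$. Hence $e$ is continuously differentiable.

By (VI.2), $de/d\phi=-1$ where a series curve meets $\alpha=\beta$. Where $e\ge0$ on a series curve, (VI.5) gives
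$$\frac{dV}{d\phi}=\frac{4\sin^2e\,\sin^2(\phi+\theta)}{\sin2\phi\,\sin2\theta}\ge4\sin^2e. \tag{VIII.2}$$
The same statements hold for parallel curves with $e$ replaced by $-e$.

Fix $0<\phi_1<\phi_2<\theta_*$ and $0<\gamma<1$. The arc
$$\mathcal A=\left\{\alpha=\beta=\frac{1-\phi}{\sin\phi\cos\phi},\quad \phi_1\le\phi\le\theta_*\right\}$$
is a compact subset of $\Omega$. On it, $e=0$ and $V=1$, and $\alpha>1$ when $\phi<\theta_*$. By continuity, there are a relatively open neighborhood $U$ of $\mathcal A$ in $\Omega$ and a constant $c>0$ such that the following hold on $U$:

- (a) $\sin^2e\ge e^2/(1+\gamma)$, and $1-\gamma\le-de/d\phi\le1+\gamma$ along series curves;
- (b) $\partial V/\partial\alpha\ge c$ and $\partial V/\partial\alpha\ge4e^2|\partial e/\partial\alpha|$;
- (c) $(1-w)(1-\alpha w)(\alpha-1)\ge c$ wherever $\phi\le\phi_2$.

Take $U$ symmetric in $\alpha$ and $\beta$, so that the corresponding statements hold for parallel arms. All estimates below are uniform over the realizations.

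*Step 3: The path stays in $U$ while $\phi\ge\phi_1$.* Wherever $|e|$ increases along the path within $U$,
$$-dV\ge\frac4{3(1+\gamma)^2}\,d|e|^3.$$
This follows from (a) and (VIII.2) on runs, and from (b) on drops. Until the path leaves $U$, the total increase of $|e|^3$ is therefore at most $\tfrac34(1+\gamma)^2\varepsilon$. Since $e=0$ initially, the portion of the path so far with $\phi\ge\phi_1$ lies in the relatively closed set
$$T_\varepsilon=\{\phi_1\le\phi\le\theta_0,\quad |e|^3\le3\varepsilon,\quad 1\le V\le1+\varepsilon\}\subset\Omega.$$

As $\varepsilon\to0$, the distance from points of $T_\varepsilon$ to $\mathcal A$ tends uniformly to zero. Indeed, $\theta_0\to\theta_*$, $\phi-\theta\to0$, $\rho=(V-\theta)/(\sin\theta\cos\theta)$, and $\alpha-\beta\to0$ by (VIII.1). Hence $T_\varepsilon\subset U$ for small $\varepsilon$, and the path cannot leave $U$ while $\phi\ge\phi_1$.

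Since $|e|^3$ starts at zero and is nonnegative, its total variation is at most twice its total increase. On the part of the path with $\phi\ge\phi_1$, this variation is thus at most $\tfrac32(1+\gamma)^2\varepsilon$.

*Step 4: Counting arms.* For each arm, let $\ell$ be the length of the intersection of $[\phi_1,\phi_2]$ with the $\phi$-interval of its run. These lengths sum to $\phi_2-\phi_1$.

On that part of the run, $e$ moves monotonically through an interval of length at least $(1-\gamma)\ell$. The variation of $|e|^3$ there is $\int3e^2\,|de|\ge(1-\gamma)^3\ell^3/4$. Consequently,
$$\sum\ell^3\le\frac{6(1+\gamma)^2}{(1-\gamma)^3}\,\varepsilon. \tag{VIII.3}$$

At most two runs have $\ell>0$ without being contained in $[\phi_1,\phi_2]$. By (VIII.3), they contribute $O(\varepsilon^{1/3})$ to $\sum\ell$.

Next consider an arm without a capacitor whose run is contained in $[\phi_1,\phi_2]$. By (VI.3), (b), and (c), its drop reduces $V$ by at least $c^2(w-w')$. All such arms together therefore contribute $O(\varepsilon)$ to $\sum\ell$.

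Let $m$ be the number of the remaining arms with $\ell>0$. Each contains a capacitor. Each also contains a resistor: a purely capacitive series arm has a pole at the origin, which Lemma IV.2 excludes, and parallel arms are covered by $\#$. The arms are disjoint, so the network has at least $m$ capacitors and at least $m$ resistors.

Hölder's inequality and (VIII.3) give
$$\big(\phi_2-\phi_1-O(\varepsilon^{1/3})\big)^3\le m^2\,\frac{6(1+\gamma)^2}{(1-\gamma)^3}\,\varepsilon.$$
Let $\varepsilon\to0$, and then let $\phi_1\to0$, $\phi_2\to\theta_*$, and $\gamma\to0$. It follows that every realization has at least $(1-o(1))\sqrt{\theta_*^3/(6\varepsilon)}$ capacitors and at least as many resistors as this bound. This matches the upper bound. ∎

## IX. Conclusion

Series-parallel realizability with one inerter has been characterized for all biquadratic impedances with negative real poles and zeros. For double poles and zeros, the range is $1/3\le z/p<\eta_*$, and the least number of elements diverges at the rate given in Theorem III.2. Two questions are not settled here. One is the full condition when complex poles or zeros are allowed. The other is the range for networks that are not series-parallel, which is strictly larger by Remark III.2.

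## References

[1] K. Wang, M. Z. Q. Chen, C. Li, and G. Chen, "Passive controller realization of a biquadratic impedance with double poles and zeros as a seven-element series-parallel network for effective mechanical control," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[2] K. Wang, M. Z. Q. Chen, C. Li, and G. Chen, supplementary material to [1], arXiv:1810.06592, 2018.

[3] M. C. Smith, "Synthesis of mechanical networks: The inerter," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[4] J. Z. Jiang and M. C. Smith, "On the theorem of Reichert," *Syst. Control Lett.*, vol. 61, 2012.

[5] T. H. Hughes, "Minimal series-parallel network realizations of bicubic impedances," arXiv:1804.01493.

[6] M. Z. Q. Chen and M. C. Smith, "Restricted complexity network realizations for passive mechanical control," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[7] J. Z. Jiang and M. C. Smith, "Regular positive-real functions and five-element network synthesis for electrical and mechanical networks," *IEEE Trans. Autom. Control*, vol. 56, 2011.

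[8] J. Z. Jiang and M. C. Smith, "Series-parallel six-element synthesis of biquadratic impedances," *IEEE Trans. Circuits Syst. I*, vol. 59, 2012.

[9] T. H. Hughes and M. C. Smith, "On the minimality and uniqueness of the Bott–Duffin realization procedure," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[10] T. H. Hughes, "Why RLC realizations of certain impedances need many more energy storage elements than expected," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[11] E. A. Guillemin, *Synthesis of Passive Networks*. Wiley, 1957.

[12] T. H. Hughes and M. C. Smith, "Algebraic criteria for circuit realisations," in *Mathematical System Theory: Festschrift in Honor of Uwe Helmke*, 2013.

[13] A. Baker, *Transcendental Number Theory*. Cambridge Univ. Press, 1975, ch. 1.
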